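# Euler–Lagrange and Weierstrass conditions for nonconvex delay-differential inclusions in Asplund spaces without relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bolza problems for differential inclusions with finitely many constant delays, bounded multivalued initial conditions, and geometric endpoint constraints. The data satisfy Lipschitz-type conditions and are almost continuous in time. Convexity, compactness of values, and relaxation stability are not assumed. In an arbitrary Asplund state space, we show that local minimizers satisfy the extended Euler–Lagrange inclusion with a weak\* closed convex hull, together with Weierstrass conditions for the velocity and for the initial tail. The multipliers are nontrivial under a compactness assumption shared between the endpoint set and the velocity sets, which is weaker than sequential normal compactness of the target. If the Asplund space is weakly compactly generated or has an Asplund dual, the inclusion holds with the norm closure and with normals computed at a fixed time. Examples show that the theorem fails in every non-Asplund space, that both refinements fail in some Asplund space, and that the closure cannot be removed even in a Hilbert space.

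**Keywords:** optimal control, delay-differential inclusions, multivalued initial conditions, extended Euler–Lagrange inclusion, Weierstrass condition, Asplund spaces, separable reduction, normal compactness.

## 1. Introduction, problem formulation, and discussions

This paper concerns necessary optimality conditions for the following *generalized Bolza problem* $(P)$ in a Banach space $X$. Fix an interval $[a,b]$ and delays $0=\Delta_0<\Delta_1<\dots<\Delta_m=\Delta$, where $m\ge1$. The delays need not be commensurate. For $x\colon[a-\Delta,b]\to X$ write
$$\mathbf x(t):=\big(x(t-\Delta_0),\dots,x(t-\Delta_m)\big).$$
The problem is to minimize
$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(\mathbf x(t),\dot x(t),t)\,dt$$
subject to
$$\dot x(t)\in F(\mathbf x(t),t)\quad\text{a.e. }t\in[a,b],\tag{1.1}$$
$$x(s)\in C(s)\quad\text{a.e. }s\in[a-\Delta,a),\tag{1.2}$$
$$(x(a),x(b))\in\Omega\subset X^2.\tag{1.3}$$
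A *feasible arc* satisfies (1.1)–(1.3), is Bochner integrable on $[a-\Delta,a)$, and on $[a,b]$ is a primitive of a Bochner integrable function $\dot x$. A feasible arc $\bar x$ with finite cost is a *local minimizer* if, for some $\delta>0$, we have $J[x]\ge J[\bar x]$ for all feasible $x$ with
$$\|x(a)-\bar x(a)\|+\int_{a-\Delta}^a\|x-\bar x\|\,ds+\int_a^b\|\dot x-\dot{\bar x}\|\,dt\le\delta.$$

The closest earlier result is Theorem 4 of Mordukhovich, D. Wang and L. Wang (2008), cited below as MWW. It extends the finite-dimensional work of Mordukhovich and L. Wang (2003) and gives the extended Euler–Lagrange inclusion for $m=1$ under the following assumptions:

- both $X$ and $X^*$ are Asplund;
- $F$ and $C$ are bounded, compact-valued, and a.e. continuous in time;
- the problem is stable with respect to relaxation;
- either $C$ is single-valued, or $C$ is convex-valued and, on $[a,a+\Delta]$, the mapping $F$ is linear in the delayed state and $f$ is convex in the delayed state and the velocity;
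- $\Omega=\Omega_a\times\Omega_b$, with $\Omega_a$ locally compact and $\Omega_b$ sequentially normally compact (SNC).

That theorem contains no Weierstrass condition.

For $X=\mathbb R^n$ and no delays, the Euler–Lagrange and Weierstrass conditions are known without relaxation; see Ioffe and Rockafellar (1996), Ioffe (1997), Vinter and Zheng (1997), and Mordukhovich (2006b). Finite-dimensional problems with commensurate delays can be reduced to that case. Mordukhovich (2007) obtains conditions of both types for nondelayed inclusions in infinite dimensions with finitely many Lipschitzian endpoint constraints. For finite-dimensional delay inclusions, Clarke and Watkins (1986) and Clarke and Wolenski (1996) give Hamiltonian conditions. Boccia and Vinter (2017) prove a nonsmooth maximum principle for controlled equations in $\mathbb R^n$ with noncommensurate delays, and our tail maximum condition is the counterpart for inclusions of their pointwise condition on the initial data.

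Our main result, Theorem 3, improves the theorem of MWW in three directions.

First, it removes relaxation stability, all convexity and linearity, the compactness of $F$, $C$ and $\Omega_a$, and the product structure of $\Omega$. It allows several delays and adds two maximum conditions.

Second, it holds in *every* Asplund space, separable or not, and in no other Banach space. In this generality the inclusion involves a weak\* closure and normals obtained as limits over nearby times. Both features are unavoidable in general. Both disappear in a class of spaces that includes those treated in MWW.

Third, the SNC assumption on the target is replaced by a joint assumption on the target and the velocities. This admits, for example, a fixed right endpoint in infinite dimensions when the convexified velocity sets contain a fixed ball around the optimal velocity near $b$. It is a nonsmooth relative of the finite codimension conditions of Li and Yong (1995) and Fattorini (1999).

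The proof has three parts.

(a) We find a separable subspace that determines the data at almost all times simultaneously. This uses the structure theorem of Cúth and Fabian (2016). That theorem was applied to integral functionals by Correa, Hantoute and Pérez-Aros (2018), and almost continuous data in nonseparable spaces were studied by Garrido, Pérez-Aros and Vilches (2022).

(b) In this subspace we treat the state arguments of $F$ as independent controls and derive approximate conditions. The decoupling idea is due to Clarke (1993) and was developed by Ioffe and Rockafellar (1996) and Vinter and Zheng (1997). We combine it with an Ekeland penalty function of the type used by Li and Yong (1995).

(c) We lift the approximate conditions to $X$ and only then pass to the limit.

Section 2 contains the assumptions and the separable reduction, and Section 3 the tools of generalized differentiation. Approximate conditions are derived in Section 4 and the main theorem in Section 5. Section 6 examines its sharpness, and Section 7 treats functional endpoint constraints.

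Products of spaces carry the maximum norm, and $\mathbb B$ is the closed unit ball. We write $\delta_\Theta$ and $\sigma_\Theta$ for the indicator and support functions of a set $\Theta$. The symbols $\operatorname{clco}$ and $\operatorname{cl}^*\!\operatorname{co}$ denote the norm closed and weak\* closed convex hulls. A Banach space is *Asplund* if each of its separable subspaces has a separable dual.

## 2. Standing assumptions and separable reduction

Fix a local minimizer $\bar x$, and put $\bar\omega:=(\bar x(a),\bar x(b))$ and $\bar z(t):=(\bar{\mathbf x}(t),\dot{\bar x}(t))$. We assume the following, decreasing $\delta$ if necessary.

**(H1)** The sets $C(s)$ are nonempty and closed. There are closed bounded sets $D_0\subset D_1\subset X$ such that $\bar x(t)+\delta\mathbb B\subset D_0$ for $t\in[a,b]$ and $C(s)+\delta\mathbb B\subset D_1$ for $s\in[a-\Delta,a)$. Put $D:=D_0\times D_1^m$.

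**(H2)** The sets $F(y,t)$, $y\in D$, are nonempty and closed. There are a number $\beta\ge1$ and a summable function $\ell\ge1$ such that, with $\rho(v,t):=\ell(t)+\|v\|$, for all $y,y'\in D$ and $t\in[a,b]$ we have
$$v\in F(y,t)\ \Longrightarrow\ v\in F(y',t)+\beta\rho(v,t)\|y'-y\|\mathbb B,$$
$$|f(y',v',t)-f(y,v,t)|\le\beta\big(\rho(v,t)\|y'-y\|+\|v'-v\|\big)\quad\text{for all }v,v'\in X.$$

**(H3)** There are compact sets $T_1\subset T_2\subset\dots\subset[a-\Delta,b]$, whose union has full measure, with the following property. For all $c,v\in X$ and $y\in D$, the functions $\operatorname{dist}(c;C(\cdot))$, $\operatorname{dist}(v;F(y,\cdot))$ and $f(y,v,\cdot)$ are continuous relative to each $T_n$, wherever they are defined.

**(H4)** The set $\Omega_\delta:=\Omega\cap(\bar\omega+\delta\mathbb B)$ is closed, and $\varphi$ is Lipschitz continuous on $\bar\omega+\delta\mathbb B$.

The condition on $F$ in (H2) is of the sub-Lipschitzian type introduced by Loewen and Rockafellar (1994), and it allows unbounded values. For separable $X$, assumption (H3) amounts to measurability in time, by the Scorza-Dragoni theorem. By Lusin's theorem we may suppose that $\ell$ is bounded on each $T_n$.

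The hypotheses of MWW imply (H1)–(H4). Here we read their Lipschitz conditions as holding on fixed neighborhoods of the sets involved, and their exceptional null set of times as independent of the other variables. For bounded $F$, an integrand defined for $v$ in a large ball is extended to all $v$ by radial retraction.

A multifunction $\Gamma$ is *lower semicontinuous* (l.s.c.) if $\{s\mid\Gamma(s)\cap O\ne\emptyset\}$ is open for every open set $O$.

**Lemma 1 (separable parts of l.s.c. multifunctions).** *Let $\Gamma$ be a closed-valued l.s.c. multifunction from a separable metric space $S$ to a Banach space $Z$. For each open $O\subset Z$ there is a separable set $Z_O$ such that $\Gamma(s)\cap O\cap Z_O\neq\emptyset$ whenever $\Gamma(s)\cap O\ne\emptyset$.*

*Proof.* The sets $S(z,j):=\{s\mid\operatorname{dist}(z;\Gamma(s))<2^{-j}\}$ are open. Those with $z+2^{1-j}\mathbb B\subset O$ cover $\{s\mid\Gamma(s)\cap O\neq\emptyset\}$. Each $S(z,j)$ is in turn covered by the sets $S(z',j+1)$ with $\|z'-z\|<2^{-j}$. Choose a countable subcover of the first cover, then a countable subcover for each of its members, and so on. Let $Z_O$ be the closure of the countably many points $z$ used.

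If $\Gamma(s)$ meets $O$, we obtain points $z_j,z_{j+1},\dots$ of $Z_O$ with $z_j+2^{1-j}\mathbb B\subset O$, $s\in S(z_l,l)$, and $\|z_{l+1}-z_l\|<2^{-l}$. Their limit lies in $\Gamma(s)\cap O\cap Z_O$. ■

Given a subspace $V\subset X$, a *box* is a product of open balls of $X$ with centers in $V$. The radii may differ.

**Theorem 1 (simultaneous separable reduction).** *Let $X$ be Asplund and let $V_0\subset X$ be separable. Let $\Gamma_\nu\colon S_\nu\rightrightarrows X^{n_\nu}\times\mathbb R$, $\nu\in\mathbb N$, be closed-valued l.s.c. multifunctions on separable metric spaces. Then there are closed separable subspaces $V\supset V_0$ of $X$ and $Y$ of $X^*$ such that:*

*(i) restriction to $V$ is an isometry of $Y$ onto $V^*$;*

*(ii) if $(z,r)\in\Gamma_\nu(s)$, $B$ is a box containing $z$, $z^*\in Y^{n_\nu}$, and $\eta>0$, then there is $(z',r')\in\Gamma_\nu(s)$ with*
$$z'\in B\cap V^{n_\nu},\qquad|r'-r|<\eta,\qquad|\langle z^*,z'-z\rangle|<\eta.$$

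*Proof.* By Theorem 2.3 of Cúth and Fabian (2016), there is a family of pairs $(V,Y)$ of closed separable subspaces satisfying (i) with two further properties. Every pair of separable subspaces is contained in a member of the family, and the closure of the union of an increasing sequence of members is a member.

Construct increasing members $(V_j,Y_j)$, with $V_1\supset V_0$, together with increasing countable dense subsets of $V_j$ and $Y_j$. At stage $j$ consider the countably many sets
$$O=\{(z,r)\mid z\in B',\ r\in I_1,\ \langle\tilde z^*,z\rangle\in I_2\}.$$
Here $B'$ is a box with rational radii, the centers of $B'$ and the coordinates of $\tilde z^*$ belong to the chosen dense subsets, and $I_1,I_2$ are open intervals with rational ends. Require $V_{j+1}$ to contain all $X$-coordinates of the sets $Z_O$ given by Lemma 1 for all $\nu$. Let $V$ and $Y$ be the closures of the unions.

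Given the data in (ii), choose such a set $O$ containing $(z,r)$ with $B'\subset B$, with $\|\tilde z^*-z^*\|\operatorname{diam}B<\eta/2$, and with $I_1,I_2$ shorter than $\eta/2$. Any point of $\Gamma_\nu(s)\cap O\cap Z_O$ has the required properties. ■

To apply this to $(P)$, put
$$G(t):=\{(y,v)\in D\times X\mid v\in F(y,t)\},\qquad I(s):=\{i\ge1\mid a\le s+\Delta_i\le b\}.$$
Let $V_0$ contain $\bar x([a,b])$ and almost all values of $\dot{\bar x}$ and of the tail of $\bar x$. We use the following countable collection of multifunctions:

- the constant multifunction $\{(\omega,\varphi(\omega))\mid\omega\in\Omega_\delta\}$;
- $C(s)\times\{0\}$ on $T_n\cap[a-\Delta,a)$;
- $\{(z,f(z,t))\mid z\in G(t)\}$ on $T_n\cap[a,b]$;
- for $I\subset\{1,\dots,m\}$, the multifunction $\Gamma^I$ defined on the set of $s\in T_n$ with $s<a$, $I(s)=I$, and $s+\Delta_i\in T_n$ for $i\in I$.

The set $\Gamma^I(s)$ consists of all $(c,(\zeta_i)_{i\in I},r)$ such that $c\in C(s)$, $\zeta_i\in G(s+\Delta_i)$, the entry $y_i$ of $\zeta_i$ equals $c$, and $r=\sum_{i\in I}f(\zeta_i,s+\Delta_i)$.

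These multifunctions have closed values by (H1), (H2) and (H4), and they are l.s.c. by (H2) and (H3). For $\Gamma^I$, first move each velocity to the nearby time using (H3). Then replace $c$ by a nearby point of the new set $C(s')\subset D_1$ and correct the velocities using (H2).

We fix the resulting pair $(V,Y)$ and identify $V^*$ with $Y$. By Theorem 1(ii), the multifunctions $C(\cdot)\cap V$ and $G(\cdot)\cap V^{m+2}$ are l.s.c. on each $T_n$. Hence each has a sequence of measurable selections whose values are dense in it almost everywhere (Castaing and Valadier, 1977).

## 3. Tools of generalized differentiation

We follow Mordukhovich (2006a). For $\varepsilon\ge0$ and a function $g$ finite at $z$, put
$$\widehat\partial_\varepsilon g(z):=\Big\{z^*\ \Big|\ \liminf_{z'\to z}\frac{g(z')-g(z)-\langle z^*,z'-z\rangle}{\|z'-z\|}\ge-\varepsilon\Big\},$$
and write $\widehat\partial:=\widehat\partial_0$ and $\widehat N(z;\Theta):=\widehat\partial\delta_\Theta(z)$. The *limiting subdifferential* $\partial g(z)$ consists of the weak\* limits of sequences $z_j^*\in\widehat\partial g(z_j)$ with $z_j\to z$ and $g(z_j)\to g(z)$. The *limiting normal cone* is $N(z;\Theta):=\partial\delta_\Theta(z)$.

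For time-dependent data, the *extended subdifferential* $\partial_+g(z,t)$ consists of the weak\* limits of sequences $z_j^*\in\widehat\partial g(\cdot,t_j)(z_j)$, where $(z_j,t_j)\to(z,t)$ and $g(z_j,t_j)\to g(z,t)$. We require $t$ and all $t_j$ to lie in a single set $T_n$. The *extended normal cone* $N_+$ is obtained by taking indicator functions. These sets are contained in those of MWW, where the $t_j$ are unrestricted.

We use the following standard facts about an Asplund space $Z$; see Diestel and Uhl (1977), Deville, Godefroy and Zizler (1993), and Mordukhovich (2006a). Bounded sequences in $Z^*$ have weak\* convergent subsequences. The dual $Z^*$ has the Radon–Nikodým property. If $Z$ is separable, it has an equivalent Fréchet differentiable norm.

We also use the *fuzzy sum rule* (Mordukhovich, 2006a, Theorem 2.33). Let $g$ be Lipschitz and $\Theta$ closed around $z$, and let $\lambda\ge0$ and $\varepsilon>0$. If $z^*\in\widehat\partial_\varepsilon(\lambda g+\delta_\Theta)(z)$, then there are $z'$ and $z''\in\Theta$ within $\varepsilon$ of $z$ such that
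$$z^*\in\lambda\widehat\partial g(z')+\widehat N(z'';\Theta)+2\varepsilon\mathbb B.\tag{3.1}$$
For $\lambda=0$ one uses here that $\widehat\partial g$ is nonempty on a dense set.

Finally, $Z$ contains no copy of $\ell^1$. The theorem of Haydon (1976), combined with Milman's theorem on extreme points, therefore gives
$$\operatorname{cl}^*\!\operatorname{co}K=\operatorname{clco}K\quad\text{for every weak* compact }K\subset Z^*.\tag{3.2}$$

The refined form of our conditions requires the following property of $X$, which passes to finite products.

**(M)** The weak\* closure of each countable bounded subset of $X^*$ is weak\* metrizable.

Property (M) holds if $X$ is weakly compactly generated, in particular separable or reflexive. Indeed, the dual ball is then an Eberlein compact (Amir and Lindenstrauss, 1968), and separable Eberlein compacta are metrizable.

It also holds if $X^*$ is Asplund. For a separable subspace $S\subset X^*$, the dual $S^*$ is then separable, so $X$ is separable in the seminorm $\sup_{x^*\in S\cap\mathbb B}|\langle x^*,\cdot\rangle|$. A countable dense set for this seminorm separates the points of the weak\* closure of $S\cap\mathbb B$, which is therefore metrizable.

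**Lemma 2 (limits of adjoint derivatives).** *Let $X$ be Asplund, $Z=X^n$, and $T$ a compact interval. Let $u^k,u\in L^1(T;Z^*)$ satisfy $\|u^k(t)\|\le\hat\rho(t)$ with $\hat\rho$ summable, and suppose that $\int_Eu^k\to\int_Eu$ weak\* for every interval $E$. Let $A\subset T$ be a measurable set on which $\hat\rho$ is bounded.*

*Denote by $S_+(t)$ the set of weak\* limits of sequences $u^{k_j}(t_j)$ with $k_j\to\infty$ and $A\ni t_j\to t$. Denote by $S(t)$ the set of such limits with $t_j\equiv t$. Then, for a.e. $t\in A$:*

*(i) $u(t)\in\operatorname{cl}^*\!\operatorname{co}S_+(t)$;*

*(ii) $u(t)\in\operatorname{clco}S(t)$, provided that $X$ has property (M).*

*Proof.* By domination, the integrals converge weak\* over every measurable set, and $\|u\|\le\hat\rho$ a.e.

(i) Let $t\in A$ be a density point of $A$ and a Lebesgue point of $u1_A$, and take $h\in Z$. The mean of $\langle u,h\rangle$ over $A\cap(t-r,t+r)$ tends to $\langle u(t),h\rangle$ as $r\downarrow0$. For fixed $r$ it is the limit of the means of $\langle u^k,h\rangle$. Hence there are $k_j\to\infty$ and $A\ni t_j\to t$ with
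$$\liminf_j\langle u^{k_j}(t_j),h\rangle\ge\langle u(t),h\rangle.$$
A weak\* convergent subsequence gives $\xi\in S_+(t)$ with $\langle\xi,h\rangle\ge\langle u(t),h\rangle$. The choice of $t$ did not depend on $h$, so separation proves (i).

(ii) Outside a null set, the values of $u$ and of all $u^k$ on $A$ form a bounded norm separable set. By (M) they lie in a weak\* compact metrizable set $K$. Since $C(K)$ is separable, $Z$ has a countable subset that is dense for the seminorm $\max_K|\langle\cdot,h\rangle|$.

For each $h$ in this subset, Fatou's lemma gives
$$\langle u(t),h\rangle\le\limsup_k\langle u^k(t),h\rangle\quad\text{a.e. on }A.$$
By density this holds for all $h\in Z$ outside a single null set. As $K$ is metrizable, $S(t)$ is weak\* compact and the right-hand side equals $\sigma_{S(t)}(h)$. Separation and (3.2) complete the proof. ■

## 4. Approximate necessary conditions

This section gives conditions that need no compactness assumption. Functions $u_i$ on $[a,b]$ are extended by zero. We write $\mathbf x[i,c](t)$ for the vector $\mathbf x(t)$ with its $i$-th entry replaced by $c$. For $s<a$ we abbreviate $t_i:=s+\Delta_i$.

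**Theorem 2 (approximate Euler–Lagrange and Weierstrass conditions).** *Let $X$ be Asplund and let $\bar x$ be a local minimizer of $(P)$ satisfying (H1)–(H4). Then there are numbers $\gamma>0$, $\eta_k\to0$ and $\lambda^k\in[0,1]$, a summable function $\hat\rho$, points $\omega^k\in\Omega$, measurable selections $c^k$ of $C$ and $z^k=(y^k,v^k)$ of $G$, functions $u^k\in L^1([a,b];(X^*)^{m+1})$, and uniformly bounded absolutely continuous arcs $p^k\colon[a-\Delta,b]\to X^*$ with the following properties, where*
$$H^k(y,v,t):=\langle p^k(t),v\rangle-\lambda^kf(y,v,t).$$

*— Convergence: $\omega^k\to\bar\omega$, while $c^k\to\bar x$ and $z^k\to\bar z$ almost everywhere.*

*— The adjoint equation and estimates:*
$$\dot p^k(s)=\sum_{i=0}^mu_i^k(s+\Delta_i),\qquad\|u^k(t)\|\le\hat\rho(t)\big(\lambda^k+\|p^k(t)\|+\eta_k\big),\tag{4.1}$$
$$\lambda^k+\|p^k(b)\|\ge\gamma.\tag{4.2}$$

*— The approximate inclusions:*
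$$(u^k(t),p^k(t))\in\widehat\partial_{\eta_k}\big(\lambda^kf(\cdot,t)+\delta_{G(t)}\big)(z^k(t))\quad\text{a.e. }t\in[a,b],\tag{4.3}$$
$$-\dot p^k(s)\in\widehat\partial_{\eta_k}\delta_{C(s)}(c^k(s))\quad\text{a.e. }s<a,\tag{4.4}$$
$$(p^k(a),-p^k(b))\in\widehat\partial_{\eta_k}(\lambda^k\varphi+\delta_\Omega)(\omega^k).\tag{4.5}$$

*— The approximate Weierstrass condition: for a.e. $t\in[a,b]$ and every $R>0$,*
$$\limsup_k\ \sup_{v\in F(\bar{\mathbf x}(t),t)\cap R\mathbb B}\big[H^k(\bar{\mathbf x}(t),v,t)-H^k(\bar z(t),t)\big]\le0.\tag{4.6}$$

*— The approximate tail maximum condition: for a.e. $s<a$, every $c\in C(s)$, and all $v_i\in F(\bar{\mathbf x}[i,c](t_i),t_i)$,*
$$\limsup_k\sum_{i\in I(s)}\big[H^k(\bar{\mathbf x}[i,c](t_i),v_i,t_i)-H^k(\bar z(t_i),t_i)\big]\le0.\tag{4.7}$$

*Proof.* **Step 1: the decoupled problems.** Let $P$ be the square of an equivalent Fréchet differentiable norm on $V$, scaled so that, for some $\kappa\ge1$,
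$$\|x\|^2\le P(x)\le\kappa\|x\|^2,\qquad2\|x\|\le\|P'(x)\|\le\kappa\|x\|.$$
The derivative $P'$ is norm continuous. For $e\in V^{m+1}$ put $Q(e):=\sum_{i=0}^mP(e_i)$.

Consider triples $w=(\omega,c,z)$, where $\omega=(\omega_a,\omega_b)\in\Omega\cap V^2$, $c$ is a measurable selection of $C\cap V$, and $z=(y,v)$ is a summable selection of $G\cap V^{m+2}$. Put
$$d(w,w'):=\|\omega-\omega'\|+\|c-c'\|_{L^1}+\|z-z'\|_{L^1}.$$
The arc $\bar x$ defines such a triple $\bar w$. The triples with $d(w,\bar w)\le\delta$ form a complete metric space $\mathcal W$.

For $w\in\mathcal W$, define $x_w:=c$ on $[a-\Delta,a)$ and $x_w(t):=\omega_a+\int_a^tv$ on $[a,b]$. Then $\mathbf x_w(t)\in D$ a.e. by (H1). With $\varepsilon_k:=2^{-k}<\delta$, set
$$J(w):=\varphi(\omega)+\int_a^bf(z(t),t)\,dt,$$
$$\Pi(w):=P(x_w(b)-\omega_b)+\int_a^b\rho(v(t),t)\,Q(\mathbf x_w(t)-y(t))\,dt,$$
$$\Phi_k(w):=\Big[\big(J(w)-J[\bar x]+\varepsilon_k^2\big)_+^2+\Pi(w)\Big]^{1/2}.$$

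These functionals are continuous by (H2), (H4), the boundedness of $D$, and dominated convergence. If $\Phi_k(w)=0$, then $x_w$ is feasible and has cost less than $J[\bar x]$, which contradicts local optimality. Thus $\Phi_k>0$, while $\Phi_k(\bar w)=\varepsilon_k^2$.

Ekeland's principle gives $w^k=(\omega^k,c^k,z^k)$ with $d(w^k,\bar w)\le\varepsilon_k$ and $0<\mu_k:=\Phi_k(w^k)\le\varepsilon_k^2$ such that
$$\frac{\Phi_k(w)^2-\mu_k^2}{2\mu_k}\ge\Phi_k(w)-\mu_k\ge-\varepsilon_kd(w,w^k)\quad\text{for all }w\in\mathcal W.\tag{4.8}$$
Since $\sum\varepsilon_k<\infty$, the convergence assertions hold. For the same reason, the functions $\rho^k(t):=\rho(v^k(t),t)$ have a common summable majorant.

Write $x^k:=x_{w^k}$ and $e^k:=\mathbf x^k-y^k$, and define
$$\lambda^k:=\frac{(J(w^k)-J[\bar x]+\varepsilon_k^2)_+}{\mu_k},\qquad u_i^k:=\frac{\rho^kP'(e_i^k)}{2\mu_k},\qquad p^k(b):=-\frac{P'(x^k(b)-\omega_b^k)}{2\mu_k}.$$
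Define $p^k$ on $[a-\Delta,b]$ by the equation in (4.1). The functions $u_i^k$ and $p^k$ take values in $Y$. We have $\|p^k(b)\|\le\kappa/2$ and
$$(\lambda^k)^2+\Pi(w^k)/\mu_k^2=1.\tag{4.9}$$

**Step 2: variations.** Fix $k$. For $w\in\mathcal W$, let $\hat x_w$ equal $c$ on the tail and $x^k$ on $[a,b]$, and put $\xi:=x_w-\hat x_w$. Consider variations $w$ of size $\theta\downarrow0$ of either of two kinds:

- only $\omega$ is changed, and $\theta=\|\omega-\omega^k\|$;
- $\omega=\omega^k$, and $(z,\hat{\mathbf x}_w)=(z^k,\mathbf x^k)$ outside a set of measure $O(\theta)$ on which $\rho(v(t),t)$ and $\rho^k(t)$ are bounded independently of $\theta$.

In both cases $\|\xi\|_\infty=O(\theta)$ and $J(w)-J(w^k)=O(\theta)$. Moreover,
$$\frac1{2\mu_k}\int_a^b\rho(v,t)Q(\mathbf x_w-y)\,dt=\frac1{2\mu_k}\int_a^b\rho(v,t)Q(\hat{\mathbf x}_w-y)\,dt+\sum_{i=0}^m\int_a^b\langle u_i^k(t),\xi(t-\Delta_i)\rangle\,dt+o(\theta).$$
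Indeed, the exceptional set contributes an error $O(\theta^2)$. On its complement the error is $o(\theta)$, by the Fréchet differentiability of $Q$ and dominated convergence.

Since $\xi=0$ on the tail, the last sum equals
$$\int_a^b\langle\dot p^k,\xi\rangle\,dt=\langle p^k(b),\xi(b)\rangle-\langle p^k(a),\omega_a-\omega_a^k\rangle-\int_a^b\langle p^k,v-v^k\rangle\,dt.$$
The endpoint term of $\Pi/(2\mu_k)$ changes by $-\langle p^k(b),\xi(b)-\omega_b+\omega_b^k\rangle+o(\theta)$. The first term of $\Phi_k^2/(2\mu_k)$ changes by $\lambda^k(J(w)-J(w^k))+O(\theta^2)$. Thus (4.8) gives
$$\Lambda(w)-\Lambda(w^k)\ge-\varepsilon_kd(w,w^k)+o(\theta),\tag{4.10}$$
where
$$\Lambda(w):=\lambda^k\varphi(\omega)-\langle p^k(a),\omega_a\rangle+\langle p^k(b),\omega_b\rangle+\int_a^bL(\hat{\mathbf x}_w(t),z(t),t)\,dt,$$
$$L(\mathbf x,y,v,t):=-H^k(y,v,t)+\frac{\rho(v,t)}{2\mu_k}Q(\mathbf x-y).$$

Variations of the first kind give (4.5) for the data restricted to $V$, with $\varepsilon_k$ in place of $\eta_k$.

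Variations of the second kind give two pointwise inequalities. For a.e. $t$ and all $z\in G(t)\cap V^{m+2}$,
$$L(\mathbf x^k(t),z,t)-L(\mathbf x^k(t),z^k(t),t)\ge-\varepsilon_k\|z-z^k(t)\|.\tag{4.11}$$
For a.e. $s<a$, all $c\in C(s)\cap V$, and all $\zeta_i\in G(t_i)\cap V^{m+2}$,
$$\sum_{i\in I(s)}\big[L(\mathbf x^k[i,c](t_i),\zeta_i,t_i)-L(\mathbf x^k(t_i),z^k(t_i),t_i)\big]\ge-\varepsilon_k\Big(\|c-c^k(s)\|+\sum_{i\in I(s)}\|\zeta_i-z^k(t_i)\|\Big).\tag{4.12}$$

To prove (4.12), suppose that it fails on a non-null set. Both sides are continuous in $(c,\zeta_i)$, and we have dense sequences of selections. So there are measurable selections $c(\cdot)$ and $\zeta_i(\cdot)$ for which (4.12) fails by a fixed margin on a set $A$ of positive measure. Shrink $A$ so that:

- $I(s)$ is constant on $A$;
- $\ell(t_i)$, $z^k(t_i)$ and $\zeta_i$ are bounded for $s\in A$;
- $\operatorname{diam}A<\min_i(\Delta_{i+1}-\Delta_i)$.

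Take $E\subset A$ of measure $\theta$. Replace $c^k$ by $c$ on $E$, and $z^k$ by $\zeta_i$ on $E+\Delta_i$ for $i\in I(s)$. The sets $E+\Delta_i$ are disjoint, and on $E+\Delta_i$ only the $i$-th entry of $\hat{\mathbf x}_w$ changes. For small $\theta$ the resulting triple lies in $\mathcal W$ and contradicts (4.10). The same argument, changing only $z^k$ on a subset of $[a,b]$, proves (4.11).

**Step 3: estimates.** Take any $v\in F(\mathbf x^k(t),t)$, not necessarily in $V$. Apply Theorem 1(ii) to the point $(\mathbf x^k(t),v)\in G(t)$ and the functional $(0,p^k(t))$. Use balls of radius $\eta$ around the entries of $\mathbf x^k(t)$, and the ball of radius $\|v-v^k(t)\|+\eta$ around $v^k(t)$. Inserting the resulting point in (4.11) and letting $\eta\downarrow0$, we get
$$H^k(\mathbf x^k(t),v,t)+\frac{\rho^k(t)}{2\mu_k}Q(e^k(t))\le H^k(z^k(t),t)+\varepsilon_k\big(\|e^k(t)\|+\|v-v^k(t)\|\big).\tag{4.13}$$

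By (H2) we may choose $v$ with $\|v-v^k(t)\|\le\beta\rho^k(t)\|e^k(t)\|$. Then (4.13), (H2) and $Q(e)\ge\|e\|^2$ yield
$$\|e^k(t)\|\le4\beta^2\mu_k\big(\lambda^k+\|p^k(t)\|+\varepsilon_k\big).\tag{4.14}$$
This proves the estimate in (4.1), with $\varepsilon_k$ in place of $\eta_k$ and with $\hat\rho$ a constant multiple of the majorant of $\rho^k$.

For $t\in[a,b]$ we have $\|p^k(t)\|\le\|p^k(b)\|+\int_t^b\|u^k\|$. Gronwall's inequality therefore gives a constant $M$, independent of $k$, such that
$$\|p^k\|_\infty\le M\big(\lambda^k+\|p^k(b)\|+\varepsilon_k\big).$$
In particular, the arcs $p^k$ are uniformly bounded. Insert this bound, (4.14), and $\|x^k(b)-\omega_b^k\|\le\mu_k\|p^k(b)\|$ in (4.9). We obtain
$$1\le M'\big(\lambda^k+\|p^k(b)\|+\varepsilon_k\big)^2$$
with $M'$ independent of $k$. This proves (4.2) after finitely many indices are discarded.

**Step 4: the inclusions.** As $z\to z^k(t)$ in $V^{m+2}$, the increment of the penalty term in (4.11) is at most
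$$-\langle u^k(t),y-y^k(t)\rangle+\frac{Q(e^k(t))}{2\mu_k}\|v-v^k(t)\|+o(\|z-z^k(t)\|).$$
By (4.14), $Q(e^k(t))/(2\mu_k)\le M''\mu_k$ with $M''$ independent of $t$ and $k$. Hence (4.3) holds for the data restricted to $V$, with $\eta_k:=\varepsilon_k+M''\mu_k$.

Next take $\zeta_i=z^k(t_i)$ in (4.12). The left-hand side is then differentiable in $c$, and its derivative at $c^k(s)$ is $\sum_{i\in I(s)}u_i^k(t_i)=\dot p^k(s)$. This gives (4.4) in $V$.

All three inclusions lift to $X$. For (4.3), let $z\in G(t)$ be close to $z^k(t)$. Apply Theorem 1(ii) with the functional $(u^k(t),p^k(t))\in Y^{m+2}$ and the ball of radius $\|z-z^k(t)\|+\eta$ around $z^k(t)$. We get a point of $G(t)\cap V^{m+2}$ in this ball at which the values of $f(\cdot,t)$ and of the functional differ from those at $z$ by less than $\eta$. Write the subgradient inequality at that point and let $\eta\downarrow0$. The arguments for (4.4) and (4.5) are identical.

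**Step 5: the maximum conditions.** We have $\mathbf x^k(t)\to\bar{\mathbf x}(t)$ for a.e. $t$. By (H2), each $v\in F(\bar{\mathbf x}(t),t)\cap R\mathbb B$ lies within $\beta(\ell(t)+R)\|\mathbf x^k(t)-\bar{\mathbf x}(t)\|$ of a point of $F(\mathbf x^k(t),t)$. Inserting that point in (4.13) proves (4.6).

For (4.7), use (H2) to choose $v_i^k\in F(\mathbf x^k[i,c](t_i),t_i)$ with $v_i^k\to v_i$. Take $R$ larger than $\|c\|$ and all $\|v_i^k\|$. The points $c$ and $\zeta_i=(\mathbf x^k[i,c](t_i),v_i^k)$ define an element of $\Gamma^{I(s)}(s)$.

Apply Theorem 1(ii) to this element, with the functional that pairs $p^k(t_i)$ with the velocity of $\zeta_i$. Use balls of radius $\eta$ around $x^k(t_i-\Delta_j)$ for the state entries $j\ne i$ of $\zeta_i$, and balls of radius $R$ around the origin for all other coordinates. At the resulting point the penalty terms in (4.12) are $O(\eta^2)$. Letting $\eta\downarrow0$ gives
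$$\sum_{i\in I(s)}\big[H^k(\mathbf x^k[i,c](t_i),v_i^k,t_i)-H^k(z^k(t_i),t_i)\big]\le\varepsilon_kR',$$
where $R'$ depends only on $R$, $D$, and $\sup_{k,i}\|v^k(t_i)\|$. Now (4.7) follows from (H2). ■

## 5. Euler–Lagrange and Weierstrass conditions for delay-differential inclusions

Some compactness is needed to keep the multipliers of Theorem 2 from vanishing in the limit. Call a bounded set $W\ni0$ *available at* $t$ if, for some $R>0$,
$$\dot{\bar x}(t)+W\subset\operatorname{clco}\big(F(\bar{\mathbf x}(t),t)\cap R\mathbb B\big).$$
Call $W$ *terminal* if it is available on a non-null subset of $(t',b)$ for every $t'<b$. Either of the following assumptions will suffice.

**(N1)** Whenever $\omega_j\to\bar\omega$ in $\Omega$, the normals $(\xi_a^j,\xi_b^j)\in\widehat N(\omega_j;\Omega)$ converge weak\* to zero, and $\sigma_W(-\xi_b^j)\to0$ for every terminal set $W$, we have $\|\xi_b^j\|\to0$.

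**(N2)** There are a set $W$, available on a non-null subset of $(b-\Delta_1,b)\cap[a,b]$, and a compact set $K\subset X$ such that $W+K$ has nonempty interior.

Recall that a set is SNC at a point if weak\* null sequences of Fréchet normals, taken at points converging to it, are norm null. Thus (N1) holds if $\Omega$ is SNC at $\bar\omega$. It also holds if $\Omega=\Omega_a\times\Omega_b$ and $\Omega_b$ is SNC at $\bar x(b)$.

For an example without SNC, let $\Omega_b$ be a translate of a closed subspace $Z_1$. Suppose that the unit ball of a closed subspace $Z_2$ is terminal and that $Z_1+Z_2$ has finite codimension. Then (N1) follows from the open mapping theorem, although $Z_1$ and $Z_2$ may both have infinite codimension. Assumption (N2) places no restriction on $\Omega$.

**Theorem 3 (extended Euler–Lagrange and Weierstrass conditions without relaxation).** *Let $X$ be Asplund, and let $\bar x$ be a local minimizer of $(P)$ satisfying (H1)–(H4) and either (N1) or (N2). Then there are $\lambda\ge0$, $u=(u_0,\dots,u_m)\in L^1([a,b];(X^*)^{m+1})$, and an absolutely continuous arc $p\colon[a-\Delta,b]\to X^*$ such that, with $H(y,v,t):=\langle p(t),v\rangle-\lambda f(y,v,t)$, the following hold:*

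*— the adjoint equation*
$$\dot p(s)=\sum_{i=0}^mu_i(s+\Delta_i)\quad\text{a.e. }s\in[a-\Delta,b];\tag{5.1}$$

*— the extended Euler–Lagrange inclusion: for a.e. $t\in[a,b]$,*
$$u(t)\in\operatorname{cl}^*\!\operatorname{co}\big\{\xi\ \big|\ (\xi,p(t))\in\lambda\partial_+f(\bar z(t),t)+N_+(\bar z(t);\operatorname{gph}F(\cdot,t))\big\};\tag{5.2}$$

*— the Weierstrass condition: for a.e. $t\in[a,b]$,*
$$H(\bar z(t),t)=\max_{v\in F(\bar{\mathbf x}(t),t)}H(\bar{\mathbf x}(t),v,t);\tag{5.3}$$

*— the tail conditions: for a.e. $s\in[a-\Delta,a)$, with $t_i=s+\Delta_i$,*
$$-\dot p(s)\in\operatorname{cl}^*\!\operatorname{co}N_+(\bar x(s);C(s)),\tag{5.4}$$
$$\sum_{i\in I(s)}H(\bar z(t_i),t_i)=\max_{c\in C(s)}\sum_{i\in I(s)}\ \sup_{v\in F(\bar{\mathbf x}[i,c](t_i),t_i)}H(\bar{\mathbf x}[i,c](t_i),v,t_i);\tag{5.5}$$

*— the transversality inclusion*
$$(p(a),-p(b))\in\lambda\partial\varphi(\bar\omega)+N(\bar\omega;\Omega);\tag{5.6}$$

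*— the nontriviality condition*
$$\lambda+\max_{t\in[a,b]}\|p(t)\|>0.\tag{5.7}$$

*If (N1) holds and $\Omega=\Omega_a\times\Omega_b$, then $\lambda+\|p(b)\|>0$.*

*If $X$ has property (M), then (5.2) and (5.4) hold with $\operatorname{clco}$, $\partial$, $N$ in place of $\operatorname{cl}^*\!\operatorname{co}$, $\partial_+$, $N_+$. This applies, in particular, when the Asplund space $X$ is weakly compactly generated or has an Asplund dual.*

*Proof.* **Convergence of the multipliers.** Take the sequences of Theorem 2. By (4.1), the $u^k$ have a common summable majorant, so the $p^k$ and the primitives $U^k(t):=\int_a^tu^k$ are equicontinuous.

Pass to a subsequence along which $\lambda^k\to\lambda$, and along which $p^k(b)$ and $U^k(t)$, for rational $t$, converge weak\* in the dual of the whole space. Then $U^k(t)$ converges weak\* for all $t$. The limit is absolutely continuous in norm. By the Radon–Nikodým property it is the primitive of a Bochner integrable function $u$.

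Define $p$ by (5.1) and the limit of $p^k(b)$. Then
$$p^{k_j}(s_j)\to p(s)\ \text{ weak* whenever }k_j\to\infty\text{ and }s_j\to s.\tag{5.8}$$
Conditions (5.3) and (5.5) follow from (4.6), (4.7) and (5.8) by fixing the competing points and passing to the limit.

**The inclusions.** By the theorems of Egorov and Lusin, $[a,b]$ is, up to a null set, a countable union of measurable sets $A$ with these properties:

- $A$ lies in some $T_n$;
- $\hat\rho$ and $\bar z$ are bounded on $A$, and $\bar z$ is continuous there;
- $z^k\to\bar z$ uniformly on $A$;
- (4.1) and (4.3) hold at every point of $A$ for all $k$.

Fix such a set and $t\in A$. Let $\xi\in S_+(t)$ be the weak\* limit of $u^{k_j}(\tau_j)$, where $A\ni\tau_j\to t$. Then $z^{k_j}(\tau_j)\to\bar z(t)$. By (H1), the sets $G(\tau_j)$ and $\operatorname{gph}F(\cdot,\tau_j)$ coincide near $z^{k_j}(\tau_j)$ for large $j$.

Applying (3.1) to (4.3), we find $z_j',z_j''\to\bar z(t)$ and
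$$\zeta_j^*\in\widehat\partial f(\cdot,\tau_j)(z_j'),\qquad\nu_j^*\in\widehat N(z_j'';\operatorname{gph}F(\cdot,\tau_j))$$
such that
$$\big\|(u^{k_j}(\tau_j),p^{k_j}(\tau_j))-\lambda^{k_j}\zeta_j^*-\nu_j^*\big\|\to0.$$
By (H2) the sequence $\zeta_j^*$ is bounded. By (H2) and (H3) we have $f(z_j',\tau_j)\to f(\bar z(t),t)$. Taking a weak\* convergent subsequence of $\zeta_j^*$ and using (5.8), we see that $\xi$ belongs to the set in braces in (5.2). If $\xi\in S(t)$, then $\tau_j\equiv t$, and the same argument gives the corresponding set with $\partial$ and $N$.

Lemma 2 now proves (5.2) and its refinement under (M). The same reasoning, applied to $-\dot p^k$ and (4.4) on the tail, proves both forms of (5.4). Applying (3.1) to (4.5) and passing to the limit gives (5.6).

**Nontriviality.** Suppose that $\lambda=0$. If $W$ is available at a point $t$ where (4.6) holds, then
$$\sigma_W(p^k(t))\to0.\tag{5.9}$$
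Indeed, $\sigma_W\ge0$, and the terms $\lambda^kf$ in (4.6) tend to zero uniformly for bounded $v$.

Assume (N1), and suppose that $p(a)=p(b)=0$. Let $W$ be terminal. Then (5.9) holds at points arbitrarily close to $b$. Since $\sigma_W$ is Lipschitz and the $p^k$ are equicontinuous, we get $\sigma_W(p^k(b))\to0$.

By (3.1) and (4.5), there are normals $(\xi_a^k,\xi_b^k)\in\widehat N(\tilde\omega^k;\Omega)$, with $\tilde\omega^k\to\bar\omega$, whose distance from $(p^k(a),-p^k(b))$ tends to zero. Now (N1) gives $\|p^k(b)\|\to0$, contradicting (4.2). If $\Omega$ is a product, then $(0,\xi_b^k)$ is also a Fréchet normal, so $p(b)=0$ alone leads to this contradiction.

Assume instead (N2), and suppose that $p=0$ on $[a,b]$. Choose $t\in(b-\Delta_1,b)\cap[a,b]$ at which (5.9) holds. If $x_0+r\mathbb B\subset W+K$ with $r>0$, then
$$r\|p^k(t)\|\le\sigma_W(p^k(t))+\sigma_{K-x_0}(p^k(t))\to0,$$
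because bounded weak\* null sequences converge uniformly on compact sets.

On $[t,b]$ the advanced terms of the adjoint equation vanish, so $\dot p^k=u_0^k$ there. By (4.1) and Gronwall's inequality, applied forward from $t$, we get $\|p^k(b)\|\to0$. This again contradicts (4.2). ■

To compare this with MWW, let $m=1$ and let $X^*$ be Asplund, so that (M) holds. Put
$$q(s):=-\int_s^bu_1(r+\Delta)\,dr.$$
Then $q=0$ on $[b-\Delta,b]$ and $\dot q(t-\Delta)=u_1(t)$. The derivative of $p-q$ equals $u_0$ on $[a,b]$ and zero on the tail. For convex $C(s)$, the refined form of (5.4) says that $\bar x(s)$ minimizes $\langle\dot q(s),\cdot\rangle$ over $C(s)$. Thus the pair $(p-q,q)$ satisfies conditions (6.1)–(6.4) of MWW, with $\partial$ and $N$ in place of the larger sets $\partial_+$ and $N_+$.

Theorem 4 of MWW also asserts that the closure can be omitted when $X$ is reflexive. The next section shows that this additional assertion is false.

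## 6. Sharpness of the optimality conditions

We now show that the restrictions in Theorem 3 on the space, the closure, the extended normals, and the time window in (N2) cannot be dropped.

**Theorem 4 (sharpness).** *Each problem below has a global minimizer satisfying (H1)–(H4). In (i)–(iii), condition (N1) holds as well.*

*(i) In every non-Asplund Banach space there is a problem for which the conclusion of Theorem 3 fails.*

*(ii) In some Asplund space there is a problem for which the conclusion fails if $\operatorname{cl}^*\!\operatorname{co}$ is replaced by $\operatorname{clco}$ in (5.2). For the same problem it also fails if $\partial_+,N_+$ are replaced there by $\partial,N$.*

*(iii) In $\ell^2$ there is a problem satisfying all hypotheses of Theorem 4 of MWW for which the conclusion fails if the closure is omitted in (5.2).*

*(iv) Let $X=\ell^2$, $m=1$, $\Delta=1$, $[a,b]=[0,3]$, and $0<\eta<1$. There is a problem with a free left endpoint, and with $\mathbb B$ available throughout $[a,b-\Delta-\eta)$, for which the conclusion of Theorem 3 fails.*

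Parts (ii) and (iii) use one construction. In it, $\partial_+$ may be understood in the larger sense of MWW.

**Lemma 3 (oscillating integrands).** *Let $X$ be Asplund and put $r_k:=e^{-k^2}$. Let $\psi_k\colon[0,1]\to X^*$, $k\ge1$, be continuous outside a countable set, with $\|\psi_k\|\le2$. Suppose that the primitives $\Psi_k(t):=\int_0^t\psi_k$ satisfy*
$$\Psi_k(1)=0,\qquad\|\Psi_k\|_\infty\le2^{-k-1}r_{k+1}^2.$$
*Then there is a function $g(x,t)$ with the following properties.*

*(a) It is Lipschitz in $x$ on bounded sets, uniformly in $t$. Outside a countable set it is continuous in $t$, uniformly in $x$.*

*(b) We have $g(0,t)=0$, and $\int_0^1g(x(t),t)\,dt\ge0$ for every arc with $\|\dot x\|\le1$.*

*(c) We have $\partial_+g(0,t)\subset\operatorname{co}S_+(t)$ and $\partial g(0,t)\subset\operatorname{co}S(t)$, where $S_+$ and $S$ are formed from $(\psi_k)$ as in Lemma 2, with $A=[0,1]$.*

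*Proof.* Let $\chi_k$ be the continuous function that equals $1$ at $r_k$, vanishes outside $(r_{k+1},r_{k-1})$, and is affine in $\log r$ on the two intervening intervals. Then $r|\chi_k'(r)|\le1/(2k-1)$, and $\chi_k+\chi_{k+1}=1$ on $[r_{k+1},r_k]$. Put
$$g(x,t):=\sum_{k\ge1}\chi_k(\|x\|)\langle\psi_k(t),x\rangle+\|x\|^2.$$
Each map $x\mapsto\chi_k(\|x\|)x$ is $2$-Lipschitz. Near any $x\neq0$ at most three terms of the series are nonzero, and the series converges uniformly. This proves (a).

If $\|\dot x\|\le1$, the derivative of $\chi_k(\|x(t)\|)x(t)$ has norm at most $2$ and vanishes where $\|x(t)\|<r_{k+1}$. Integration by parts gives
$$\Big|\int_0^1\chi_k(\|x\|)\langle\psi_k,x\rangle\,dt\Big|\le2^{-k}r_{k+1}^2\operatorname{mes}\{t\mid\|x(t)\|\ge r_{k+1}\}\le2^{-k}\int_0^1\|x\|^2dt.$$
Summing over $k$ proves (b).

For (c), let $r_{k+1}<\|x\|\le r_k$ with $k\ge2$, and put
$$\psi:=\chi_k(\|x\|)\psi_k(t)+\chi_{k+1}(\|x\|)\psi_{k+1}(t).$$
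For $x'$ near $x$, the bound on $r|\chi_j'|$ gives
$$|g(x',t)-g(x,t)-\langle\psi,x'-x\rangle|\le O(1/k)\|x'-x\|.$$
Thus every Fréchet subgradient at $x$ lies within $O(1/k)$ of the segment $[\psi_k(t),\psi_{k+1}(t)]$.

At the origin we have $g(r_kh,t)=r_k\langle\psi_k(t),h\rangle+r_k^2$ for all unit vectors $h$. Hence any $\xi\in\widehat\partial g(\cdot,t)(0)$ satisfies $\|\psi_k(t)-\xi\|\to0$. These two observations and weak\* sequential compactness prove (c). ■

*Proof of Theorem 4.* In (i)–(iii) take $[a,b]=[0,1]$, $m=1$, $C\equiv\{0\}$, $\Omega=\{0\}\times X$, $\varphi=0$, and $\bar x\equiv0$. Then (N1) holds trivially.

(i) A non-Asplund space has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable (Deville, Godefroy and Zizler, 1993, Theorem I.5.3). As in the usual subdifferential characterization of Asplund spaces, take $f(y,v,t):=-|y_0|$, and let $F\equiv\{0\}$.

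A continuous concave function with a Fréchet subgradient at a point is Fréchet differentiable there. So $\partial_+f$ is empty, and (5.2) excludes $\lambda>0$. If $\lambda=0$, then even with the convention $0\cdot\emptyset=\{0\}$ we get $u=0$ from (5.2) and $p(b)=0$ from (5.6). This contradicts (5.7).

For (ii) and (iii), take $f(y,v,t):=g(y_0,t)$ with $g$ from Lemma 3. Take $F\equiv K$, where $K\subset\mathbb B$ is closed and convex with $0\in K$ and $N(0;K)=\{0\}$. By Lemma 3(b), the arc $\bar x\equiv0$ is optimal.

Each version of (5.2) forces $p=0$ and $u_1=0$ on $[0,1]$. Hence $u_0=0$ by (5.1), and $\lambda>0$ by (5.7). It therefore suffices to arrange that the relevant hull of the subdifferential of $g$ at $0$ does not contain $0$.

(ii) Choose integers $0<n_0<n_1<\dots$ with $n_k-n_{k-1}\to\infty$ and $2^{1-n_{k-1}}\le2^{-k-1}r_{k+1}^2$. Let $\mathcal D_k$ be the partition of $[0,1)$ into half-open dyadic intervals of length $2^{-n_k}$. Let $I_k(t)\in\mathcal D_k$ be the interval containing $t$, and put $\mathcal D:=\bigcup_{k\ge1}\mathcal D_k$.

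Call an infinite subset of $\mathcal D$ *thin* if it has at most one element in each $\mathcal D_k$. The branches $A_t:=\{I_k(t)\mid k\ge1\}$ are thin and have pairwise finite intersections. By Zorn's lemma, extend them to a maximal family $\mathcal A$ of thin sets with pairwise finite intersections.

Give $\Sigma:=\mathcal D\cup\mathcal A$ the Mrówka topology. The points of $\mathcal D$ are isolated, and a basic neighborhood of $A\in\mathcal A$ consists of the point $A$ and all but finitely many elements of $A$. Banach spaces built on such sets go back to Johnson and Lindenstrauss (1974).

The space $\Sigma$ is locally compact and scattered. Hence $X:=C_0(\Sigma)$ is Asplund, and $X^*=\ell^1(\Sigma)$ with unit vectors $e_\sigma$. By the Stone–Weierstrass theorem, the indicators of the points of $\mathcal D$ and of the sets $A\cup\{A\}$ span a dense subspace of $X$.

Take $K=\mathbb B$. For $t<1$ put
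$$\psi_k(t):=e_{I_k(t)}-\pi_k(t),$$
where $\pi_k(t)$ is the average of the vectors $e_I$ over all $I\in\mathcal D_k$ contained in $I_{k-1}(t)$. Put $\psi_k(1):=0$. The integral of $\psi_k$ over each interval of $\mathcal D_{k-1}$ is zero, so Lemma 3 applies.

Let $k_j$ be strictly increasing and let $\tau_j\in[0,1)$. The functional $\pi_k(\tau)$ gives mass at most $2^{n_{k-1}-n_k}$ to any thin set. Hence $\pi_{k_j}(\tau_j)\to0$ weak\*. The set $\{I_{k_j}(\tau_j)\}$ is thin, so by maximality it has an infinite intersection with some $A\in\mathcal A$. Along the corresponding subsequence, $\psi_{k_j}(\tau_j)\to e_A$ weak\*. Therefore, for $t<1$,
$$S_+(t)\subset\{e_A\mid A\in\mathcal A\},\qquad S(t)=\{e_{A_t}\}.$$

Every element of $\operatorname{clco}\partial_+g(0,t)$ thus has coordinate sum $1$, and $\operatorname{cl}^*\!\operatorname{co}\partial g(0,t)\subset\{e_{A_t}\}$. Neither set contains $0$.

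(iii) In $\ell^2$ take $K:=\{v\mid|v_j|\le2^{-j},\ j\ge1\}$. This set is compact and convex, and $N(0;K)=\{0\}$. Put $\bar e:=\sum_j2^{-j}e_j$. Let $\psi$ be $1$-periodic, with $\psi:=e_j-\bar e$ on $[2^{-j},2^{1-j})$ and $\psi(0):=-\bar e$.

The mean of $\psi$ is zero. So Lemma 3 applies to $\psi_k(t):=\psi(n_kt)$ for sufficiently large integers $n_k$. We have
$$S_+(t)\subset\{e_j-\bar e\mid j\ge1\}\cup\{-\bar e\}.$$
Since $\bar e$ has infinite support, $0\notin\operatorname{co}S_+(t)$.

In this problem $F$ is compact- and convex-valued, $f$ does not depend on $v$, and $C$ is single-valued. Also $\Omega_a$ is compact and $\Omega_b=X$. Together with Lemma 3(a), this verifies all hypotheses of MWW, including relaxation stability.

(iv) We combine a Hilbert cube with the pointwise degeneracy of delay equations, a phenomenon studied by Popov (1972). Index the coordinates of $\ell^2$ by $j\ge0$, and put
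$$K:=\Big\{v\ \Big|\ |v_j|\le2^{-j}\text{ for }j\ge1,\ v_0=\sum_{j\ge1}v_j\Big\}.$$
This set is compact, convex and symmetric, and $K\cap\mathbb Re_0=\{0\}$. It contains $2^{-j}(e_0+e_j)$ for every $j\ge1$, so its annihilator is $\{0\}$.

Let $U(t)$ equal $\mathbb B$ on $[0,2-\eta)$, $\{0\}$ on $[2-\eta,2)$, and $K$ on $[2,3]$. Minimize $\langle e_0,x(3)\rangle$ subject to
$$\dot x(t)\in-\eta^{-1}1_{[3-\eta,3]}(t)\,x(t-1)+U(t),\qquad C\equiv\{0\},\qquad\Omega=X\times\mathbb Re_0.$$
Every trajectory is constant on $[2-\eta,2]$. The integral of the delay term therefore cancels $x(2)$, and $x(3)\in K$. Hence $x(3)=0$ for every feasible arc, and $\bar x\equiv0$ is optimal.

By (5.3), $p(t)$ annihilates $K$ for $t\in[2,3]$, so $p=0$ on that interval. Then (5.6) gives $\lambda=0$. Finally, (5.2) gives $u_0=0$ and $u_1=\eta^{-1}1_{[3-\eta,3]}\,p=0$. Thus $p\equiv0$, and (5.7) fails. ■

## 7. Delay systems with functional endpoint constraints

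Finally, consider the problem $(P_0)$ in which the endpoint cost is $\varphi_0(x(b))$ and (1.3) is replaced by
$$x(a)=x_0,\qquad\varphi_j(x(b))\le0\ \ (1\le j\le r),\qquad\varphi_j(x(b))=0\ \ (r<j\le n).$$
No separate compactness assumption is needed here. The following result extends Theorem 5 of MWW in the same way as Theorem 3 extends their Theorem 4.

**Theorem 5 (conditions under functional endpoint constraints).** *Let $X$ be Asplund, and let $\bar x$ be a local minimizer of $(P_0)$ satisfying (H1)–(H3). Suppose that $\varphi_0,\dots,\varphi_n$ are Lipschitz around $\bar x(b)$. Then there are $(\lambda_0,\dots,\lambda_n)\ne0$, $u$, and $p$ satisfying (5.1)–(5.5) with $\lambda=\lambda_0$, together with*
$$\lambda_j\ge0\ \ (0\le j\le r),\qquad\lambda_j\varphi_j(\bar x(b))=0\ \ (1\le j\le r),$$
$$-p(b)\in\lambda_0\partial\varphi_0(\bar x(b))+\partial\Big(\sum_{j=1}^n\lambda_j\varphi_j\Big)(\bar x(b)).$$
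*Under (M), the refined forms of (5.2) and (5.4) hold.*

*Proof.* Put $\phi:=(\varphi_1,\dots,\varphi_n)$. Add a state in $\mathbb R^n$ with zero velocity and with tail fixed at $\phi(\bar x(b))$. Take
$$\Omega_a:=\{x_0\}\times\mathbb R_-^r\times\{0\},\qquad\Omega_b:=\operatorname{gph}\phi.$$
The augmented arc is a local minimizer satisfying (H1)–(H4). The space $X\times\mathbb R^n$ is Asplund, and it has (M) if $X$ does.

Fréchet normals $(x^*,\mu)$ to $\Omega_b$ near the reference point satisfy $\|x^*\|\le L\|\mu\|$, where $L$ is a Lipschitz constant of $\phi$. Thus $\Omega_b$ is SNC and Theorem 3 applies.

Neither $F$ nor $f$ depends on the added state. The added component of the adjoint arc is therefore a constant vector $(\lambda_1,\dots,\lambda_n)$. Transversality at $a$ gives the sign and complementary slackness conditions. Transversality at $b$ gives the last inclusion, by the scalarization formula for normals to the graph of a Lipschitz map into $\mathbb R^n$ (Mordukhovich, 2006a, Theorem 1.90).

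If all $\lambda_j$ were zero, that inclusion would give $p(b)=0$. This contradicts the nontriviality condition of Theorem 3 for product sets. ■
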